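# Fitting Flats to Points with Outliers: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in a space of constant dimension $d$, we want the $k$-flat that minimizes the $m$-th smallest distance to the points. Da Fonseca showed that a $(1+\varepsilon)$-approximation can be found with constant probability in $O(n^{k+2}/(m\varepsilon^{(k+1)(d-k)}))$ time, and deterministically with an extra factor of $m$. We give a short, self-contained proof of this theorem, with the same dependence on $n$, $m$, and $\varepsilon$. It uses no recursion and no angle estimates. It rests on Cramer's rule and on the fact that every vertex of a section of a cube by a $k$-flat lies on a $(d-k)$-face of the cube. The same argument recovers da Fonseca's faster Monte Carlo bound for outer-dense inliers.

## 1 Introduction

Data that lie near a low-dimensional flat are often mixed with points that do not, and a useful fit has to ignore the latter. Let $P$ be a set of $n$ points in $\mathbb R^d$, and let $1\le m\le n$ and $0\le k\le d-1$ be integers. The *cost* of a $k$-flat is the $m$-th smallest of its Euclidean distances to the points of $P$. For $0<\varepsilon\le1$, the *flat fitting* problem asks for a $k$-flat whose cost is within a factor $1+\varepsilon$ of the minimum. Throughout, $d$ is a constant, $\varepsilon$ is not, and time is measured on a real RAM.

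**Our results.** We give a new proof of the main theorem of da Fonseca [5, Theorem 2.3]: flat fitting can be solved with constant probability in time
$$O\left(\frac{n^{k+1}}{m\,\varepsilon^{k(d-k)}}\right)t_{0,d-k}=O\left(\frac{n^{k+2}}{m\,\varepsilon^{(k+1)(d-k)}}\right),$$
and deterministically in $m$ times as much. Here $t_{0,d-k}$ is the time to approximate the smallest $m$-enclosing ball in $\mathbb R^{d-k}$ when one of its points is given.

The proof in [5] finds the directions of the flat one at a time, by recursion on the dimension. Each level bounds an angle to the optimal flat and distinguishes two cases, according to the width of the inliers. The main case estimates the width, the cost, and the angle, and then searches a cone of directions inside an auxiliary flat in general position.

Our proof has none of these steps. We put a cube of one common size around each input point, place a fixed grid on its $(d-k)$-faces, and try the subspaces spanned by $k$ grid points. Two lemmas of a few lines each show that one of these subspaces works. They also give the improved bound of [5, Theorem 3.2] when the inliers are outer-dense.

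**Related work.** The closest work is [5], which contains the only earlier proof of the theorem that we know. From it we keep the plan of refining a constant factor estimate, the final projection to an enclosing ball problem, and the grid that solves that problem. For $k=1$, our grid is the grid of directions of [5], although we use it to displace points. Sampling to find an inlier comes from Har-Peled and Mazumdar [6], who treat $k=0$. Erickson, Har-Peled, and Mount [4] treat $k=d-1$. Har-Peled and Varadarajan [7] allow unbounded $d$, with running time exponential in $1/\varepsilon$.

Our first lemma is the classical maximum determinant argument behind Auerbach bases and barycentric spanners [2]. Mulzer, Nguyễn, Seiferth, and Stein [8, Lemma 3.3], extending a lemma of Andoni, Indyk, Krauthgamer, and Nguyễn [1] for lines, use it to show that some flat through $k+1$ input points is a $(2k+1)$-approximation. Our constant approximation is essentially theirs. Refining it with a full grid around each point gives a factor $1/\varepsilon^{kd}$ where the theorem requires $1/\varepsilon^{k(d-k)}$. Our contribution is to apply the determinant argument to the vertices of sections of cubes, where a standard fact from linear programming supplies the right exponent.

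Section 2 proves the main theorem. Section 3 treats outer-dense inliers, and Section 4 concludes.

## 2 Approximate Algorithm

After guessing an inlier and moving it to the origin, the algorithm has three steps.

1. Estimate the optimal cost by trying the subspaces spanned by $k$ input points.
2. Use the estimate to place a grid around each input point, and list the subspaces spanned by $k$ grid points.
3. Find a good translate of each listed subspace, and return the cheapest flat found.

Fix an optimal flat $S$, let $c$ be its cost, and fix a set $P'\subseteq P$ of at least $m$ points within distance $c$ of $S$, called the *inliers*. The cost of any given flat can be computed in $O(n)$ time by linear-time selection [3].

Let $U\subset\mathbb R^d$ be finite and nonempty. For each $k$-tuple of vectors of $U$, with repetitions allowed, take their linear span, extended arbitrarily to dimension $k$ if they are dependent. Let $\mathcal W(U)$ be the resulting family of at most $|U|^k$ subspaces. In the next two lemmas, $L$ is any $k$-dimensional linear subspace of $\mathbb R^d$.

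**Lemma 2.1.** *Let $X\subset L$ be finite, and suppose that each point of $X$ is within distance $\delta$ of a point of $U$. Then some $W\in\mathcal W(U)$ is within distance $k\delta$ of every point of the convex hull of $X$.*

*Proof.* Let $j\le k$ be the dimension of the span of $X$. We may assume $j\ge1$. Choose $x_1,\dots,x_j\in X$ maximizing $|\det(x_1,\dots,x_j)|$, with the determinant taken in that span. These vectors form a basis of the span, and by Cramer's rule each $x\in X$ equals $\sum_i\lambda_ix_i$ with all $|\lambda_i|\le1$.

Choose $u_i\in U$ within distance $\delta$ of $x_i$, and $W\in\mathcal W(U)$ containing $u_1,\dots,u_j$. Then $\sum_i\lambda_iu_i\in W$ is within distance $k\delta$ of $x$. The bound extends to the convex hull because the distance to $W$ is a convex function. □

For a positive integer $N$, let $G$ be the set of points of $[-1,1]^d$ whose coordinates are all multiples of $1/N$, with *at least $k$ coordinates equal to $\pm1$*. This is a grid on the $(d-k)$-faces of the cube, and $|G|=O(N^{d-k})$. We write $A+B$ for $\{x+y: x\in A,\ y\in B\}$.

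**Lemma 2.2.** *Let $Q\subset\mathbb R^d$ be finite and nonempty, and let $r\ge0$. Then some $W\in\mathcal W(Q+rG)$ is within distance $k\sqrt d\,r/N$ of every point of $L\cap(Q+[-r,r]^d)$.*

*Proof.* Let $x$ be a vertex of one of the polytopes $L\cap(q+[-r,r]^d)$ with $q\in Q$. At least $k$ coordinates of $x-q$ equal $\pm r$. Otherwise, since $\dim L=k$, some nonzero $w\in L$ would vanish on all such coordinates, and both $x+tw$ and $x-tw$ would lie in the polytope for small $t>0$.

Rounding the other coordinates of $x-q$ to multiples of $r/N$ gives a point of $q+rG$ within distance $\sqrt d\,r/N$ of $x$. Now apply Lemma 2.1 to the set $X$ of all these vertices, whose convex hull contains all the polytopes. □

**Finding an inlier.** We run the three steps once for each of several points of $P$, translating that point to the origin, and keep the cheapest answer. The deterministic algorithm tries all $n$ points. The Monte Carlo algorithm tries $\lceil n/m\rceil$ independent uniform points, which all miss $P'$ with probability at most $(1-m/n)^{n/m}\le1/e$. The time bounds below hold for every run. For correctness, we consider a run in which the origin is an inlier.

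Write $S=s+L$, where $L$ is a linear subspace and $s\perp L$, and let $\pi$ be the orthogonal projection onto $L$. The point of $S$ nearest to a point $p$ is $s+\pi p$. Since the origin is an inlier, $\|s\|\le c$. Hence every inlier $p$ satisfies
$$\|p-s-\pi p\|\le c\qquad\text{and}\qquad\|p-\pi p\|\le2c.\tag{1}$$

**Base case.** Put $\varepsilon'=\varepsilon/3$. We are given $n$ points in $\mathbb R^j$, counted with multiplicity, one of which is the origin. Let $\rho$ be the least radius of a ball that contains $m$ of them, including the origin. The task is to find a center within distance $(1+\varepsilon')\rho$ of $m$ of the points. Let $t_{0,j}=\Omega(n)$ be the time taken by a routine for this task.

We can achieve $t_{0,j}=O(n/\varepsilon^j)$. The $m$-th smallest norm $b$ of the points satisfies $\rho\le b\le2\rho$, so the optimal center lies in $[-b,b]^j$. If $b=0$, return the origin. Otherwise, divide this cube into $O(1/\varepsilon^j)$ cells of diameter at most $\varepsilon'b/2\le\varepsilon'\rho$, evaluate one center in each cell, and return the best.

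**Constant approximation.** Step 1 computes the least cost $a$ of a subspace in $\mathcal W(P)$, in $O(n^{k+1})$ time. By (1), Lemma 2.1 applies with $X=\pi P'$, $U=P$, and $\delta=2c$. It gives a subspace that, for every inlier $p$, is within distance $2kc$ of $\pi p$ and thus within distance $2kc+2c$ of $p$. Therefore
$$c\le a\le2(k+1)c.\tag{2}$$

**$(1+\varepsilon)$-approximation.** Step 2 lists the subspaces of $\mathcal W(P+2aG)$, with $N=\lceil4d^3/\varepsilon'\rceil$. For each listed $W$, Step 3 projects $P$ orthogonally onto $W^\perp$, solves the base case there to obtain a center $z$, and evaluates the flat $z+W$. Note that the distance from a point to $z+W$ equals the distance from its projection to $z$.

By (1) and (2), every inlier $p$ has $\pi p\in L\cap(p+[-2a,2a]^d)$. By Lemma 2.2, some listed $W$ therefore satisfies
$$\operatorname{dist}(\pi p,W)\le\frac{2k\sqrt d\,a}{N}\le\frac{4k(k+1)\sqrt d}{N}\,c\le\varepsilon'c\qquad\text{for all }p\in P'.\tag{3}$$
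By (1) and (3), the flat $s+W$ is within distance $(1+\varepsilon')c$ of all inliers, including the origin. So the base case for this $W$ has $\rho\le(1+\varepsilon')c$, and it yields a flat of cost at most $(1+\varepsilon')^2c\le(1+\varepsilon)c$.

The list has at most $(n|G|)^k=O(n^k/\varepsilon^{k(d-k)})$ subspaces. Each is handled in $O(t_{0,d-k})$ time, and the resulting bound absorbs Step 1. Multiplying by the number of runs proves the theorem.

**Theorem 2.3** (da Fonseca [5])**.** *For constant $d$ and $0<\varepsilon\le1$, a $k$-flat of cost at most $1+\varepsilon$ times the optimum can be computed with probability at least $1-1/e$ in time*
$$O\left(\frac{n^{k+1}}{m\,\varepsilon^{k(d-k)}}\right)t_{0,d-k}=O\left(\frac{n^{k+2}}{m\,\varepsilon^{(k+1)(d-k)}}\right),$$
*and deterministically in time*
$$O\left(\frac{n^{k+1}}{\varepsilon^{k(d-k)}}\right)t_{0,d-k}=O\left(\frac{n^{k+2}}{\varepsilon^{(k+1)(d-k)}}\right).$$

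*Remark.* The left-hand bounds allow faster base case routines to be substituted. Those in [5] are stated under the promise that the given point lies in a globally smallest $m$-enclosing ball. To use such a routine, add $Cm$ copies of the origin, with $C=7^d$, and ask for $(C+1)m$ points. This changes $n$ and $m$ by constant factors, and any answer encloses $m$ of the original points.

For the subspace $W$ in (3), the new optimal radius is at most $(1+\varepsilon')c\le 2c$, and the promise holds. This is clear if $c=0$. If $c>0$, a ball of radius $2c$ is covered by $C$ balls of radius $2c/3$, each holding fewer than $m$ projected points because $c$ is optimal. An optimal ball must therefore contain the origin. Calls in which the promise fails can be stopped at the time bound.

## 3 Outer-dense Inliers

If the inliers are not concentrated near their middle, then $k$ random inliers can take the place of $P$ in Steps 1 and 2. We use the definition from [5]. Let $h_v(A)=\max_{p\in A}v\cdot p-\min_{p\in A}v\cdot p$. For a constant $\alpha>0$, the set $P'$ is *$\alpha$-outer-dense* if $|P'\cap H|\ge\alpha|P'|$ for every halfspace $H$ whose normal $v$ satisfies $h_v(P'\setminus H)\le\frac34h_v(P')$.

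**Lemma 3.1.** *Suppose that $P'$ is $\alpha$-outer-dense and contains the origin, and let $q_1,\dots,q_k$ be independent uniform elements of $P'$. With probability at least $\alpha^k$, every inlier $p$ has $\pi p=\sum_i\lambda_i\pi q_i$ for some coefficients with $|\lambda_i|\le2^k$.*

*Proof.* Let $v$ be a vector with $M=\max_{p\in P'}|v\cdot p|>0$. We claim that at least an $\alpha$ fraction of the inliers have $|v\cdot p|\ge M/2$. After negating $v$ if necessary, the maximum of $v\cdot p$ over $P'$ is $M$. Removing the halfspace $\{x:v\cdot x\ge M/2\}$ leaves the origin and reduces $h_v(P')$ by at least $M/2$. Since $h_v(P')\le2M$, the claim follows from outer-density.

Choose $x_1,\dots,x_j$ as in the proof of Lemma 2.1 for $X=\pi P'$, with absolute determinant $D>0$. (If $j=0$, there is nothing to prove.) For $i=1,\dots,j$ in turn, replace $x_i$ by $\pi q_i$. With its other arguments fixed, the determinant is a linear function $x\mapsto v\cdot x$ of its $i$-th argument. Here $v\in L$ depends only on $q_1,\dots,q_{i-1}$, and $v\cdot\pi p=v\cdot p$ for all $p$. By the claim, each replacement retains at least half of the absolute determinant with conditional probability at least $\alpha$.

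So with probability at least $\alpha^k$, we have $|\det(\pi q_1,\dots,\pi q_j)|\ge D/2^k$. Cramer's rule and the maximality of $D$ then bound the coefficients by $2^k$. □

A *trial* draws $k+1$ independent uniform points of $P$ and moves the first to the origin. Call the others $q_1,\dots,q_k$, and put $Q=\{0,q_1,\dots,q_k\}$. The trial runs the three steps with the families $\mathcal W(Q)$ and $\mathcal W(Q+2aG)$, still measuring costs on all of $P$. It uses $N=\lceil4(kK+1)^2\sqrt d/\varepsilon'\rceil$, where $K=k2^k$, and takes $O(1/\varepsilon^{k(d-k)})\,t_{0,d-k}$ time.

With probability at least $\alpha^k(m/n)^{k+1}$, all sampled points are inliers and the conclusion of Lemma 3.1 holds. In that event, a linear subspace within distance $\delta$ of every point of $\pi Q$ is within distance $K\delta$ of every point of $\pi P'$. Lemma 2.1, applied to $X=\pi Q$ and $U=Q$, then gives $c\le a\le2(kK+1)c$. Lemma 2.2 gives a listed $W$ with
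$$\operatorname{dist}(\pi p,W)\le\frac{2kK\sqrt d\,a}{N}\le\varepsilon'c\qquad\text{for all }p\in P'.$$
This is the conclusion of (3), so the trial returns a $(1+\varepsilon)$-approximation. Keeping the best of $\lceil\alpha^{-k}(n/m)^{k+1}\rceil$ trials proves the following.

**Theorem 3.2** (da Fonseca [5])**.** *Let $d$ and $\alpha>0$ be constants and let $0<\varepsilon\le1$. If the inliers are $\alpha$-outer-dense, then a $k$-flat of cost at most $1+\varepsilon$ times the optimum can be computed with probability at least $1-1/e$ in time*
$$O\left(\frac{n^{k+1}}{m^{k+1}\varepsilon^{k(d-k)}}\right)t_{0,d-k}=O\left(\frac{n^{k+2}}{m^{k+1}\varepsilon^{(k+1)(d-k)}}\right).$$

## 4 Conclusions and Open Problems

Both theorems of [5] follow from choosing a basis of maximum determinant among the vertices of sections of cubes. The exponent of $1/\varepsilon$ can be read off directly: each of the $k$ basis vectors ranges over $(d-k)$-dimensional faces, and the translation ranges over $d-k$ further dimensions.

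We have simplified the proofs without improving the bounds. When $m$ and $n-m$ are both $\Theta(n)$ and $\varepsilon$ is fixed, the Monte Carlo bound of Theorem 2.3 is $O(n^{k+1})$, while the conditional lower bound derived in [5] from [4] is $\Omega(n^k)$. Our algorithm spends linear time on each candidate subspace separately. It is natural to ask whether candidates that share $k-1$ spanning vectors can be evaluated together in a comparably simple way.
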